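# On the ranks of stable set facets under graph operations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Aguilera, Escalante and Fekete (2014) extended several facet-generating graph operations to the Lovász–Schrijver relaxations of the stable set polytope. Their inequalities have no larger rank than the original one, provided that the coefficients are adapted to the relaxation or that validity is assumed. We show how far this is from holding for the facets generated in the stable set polytope itself. One odd subdivision of an edge, or one subdivision of a star, can turn a facet of rank 2 into a facet whose rank is linear in the number of nodes. A stretching adds at most one to the rank. One clique subdivision can lower a linear rank to at most 10. Finally, odd subdivisions and node replications produce planar graphs with $N$-rank 2 and unbounded $N_0$-rank.

*Keywords:* Graph operations; Lift-and-project rank; Facets; Stable set

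## 1. Introduction

The operators $N_0$ and $N$ of Lovász and Schrijver [12] tighten a polytope in the unit cube, step by step, until only the convex hull of its 0–1 points remains. Applied to the fractional stable set polytope of a graph $G$, they give relaxations $N_0^k(G)\supset N^k(G)$ of the stable set polytope $\mathrm{STAB}(G)$.

Let $N_\sharp$ stand for either operator. The *rank* $r_\sharp(\pi)$ of a valid inequality $\pi$ is the first level $k$ at which it holds on $N_\sharp^k(G)$. The rank $r_\sharp(G)$ of the graph is the largest rank of a facet. We write $r_0$ and $r$ for the two ranks, and an unqualified statement about rank applies to both.

Several operations turn a facet $\pi$ of $\mathrm{STAB}(G)$ into a facet $\bar\pi$ for a larger graph $G'$. Among them are the odd subdivision of an edge and the stretching of a node, due to Wolsey [14], and the subdivision of a star, due to Lipták and Lovász [10]. Lipták and Tunçel [11] proved that none of these lowers the rank of the graph. More recently, Au and Tunçel [4,5] used linearly many stretchings to build graphs of linear rank for the semidefinite operator $N_+$.

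Aguilera, Escalante and Fekete [1] followed individual facets through these operations. For the odd subdivision they obtain $r_\sharp(\bar\pi)=r_\sharp(\pi)$, when the new coefficient is computed from the relaxation at level $r_\sharp(\pi)$. For the other two operations they obtain $r_\sharp(\bar\pi)\le r_\sharp(\pi)$ under a validity hypothesis. They also introduced the clique subdivision of an edge, which generates facets and does not lower the rank of the graph.

These results suggest that a single operation can hardly change the rank of a facet. For the facets generated in $\mathrm{STAB}(G')$, we show that this is true only of the stretching, which adds at most one. For infinitely many values of $n=|V(G)|$:

- An odd subdivision or a star subdivision can raise the rank from 2 to at least $(n-13)/4$.
- Either operation can raise the rank from at most $\sqrt n$ to at least $n-3\sqrt n-4$.
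- A clique subdivision can lower the rank from $\Omega(n)$ to at most 10.

For the odd subdivision, the starting rank 2 is the least possible, and an increase of $(1-o(1))n$ is the largest possible.

The work in [1] was motivated by two conjectures from [11]. The first, that $N_0^k(G)=N^k(G)$ always, was disproved by Au and Tunçel [3]. By [1], it also fails when one starts from the clique relaxation. The second is the *rank conjecture* $r_0(G)=r(G)$, verified by Au [2] for graphs with at most eight nodes and left open in [1]. We show that no function of $r(G)$ bounds $r_0(G)$, and that the same happens with the clique relaxation.

Section 2 collects the tools. Sections 3–6 treat the four operations in turn, and Section 7 compares the two ranks.

## 2. Preliminaries

We write $x(U)=\sum_{v\in U}x_v$. The incidence vector of $U$ is $\chi^U$, and $G[U]$ is the subgraph induced by $U$. A facet is identified with an inequality defining it.

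### 2.1. The operators

For a polytope $\mathcal K\subset[0,1]^V$, let $\operatorname{cone}(\mathcal K)=\{(\lambda,\lambda x):\lambda\ge0,\ x\in\mathcal K\}$, with the new coordinate indexed by 0. A point $x$ belongs to $N_0(\mathcal K)$ if some matrix $Y$ satisfies

$$Y\mathbf e_0=Y^{\mathrm T}\mathbf e_0=\operatorname{diag}(Y)=(1,x),\qquad Y\mathbf e_v,\ Y(\mathbf e_0-\mathbf e_v)\in\operatorname{cone}(\mathcal K)\quad(v\in V).$$

It belongs to $N(\mathcal K)$ if $Y$ can be chosen symmetric. With $P_v(\mathcal K)=\operatorname{conv}\{x\in\mathcal K:x_v\in\{0,1\}\}$, we have [12]

$$N(\mathcal K)\subset N_0(\mathcal K)=\bigcap_{v\in V}P_v(\mathcal K).\tag{2.1}$$

### 2.2. Stable sets and restrictions of inequalities

The polytope $\mathrm{FRAC}(G)$ is cut out of the unit cube by the edge inequalities, and $\mathrm{QSTAB}(G)$ by the clique inequalities. Applying $N_\sharp$ to $\mathrm{FRAC}(G)$ $k$ times gives $N^k_\sharp(G)$. We use the following facts from [12].

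- $N^1_\sharp(G)$ is defined by the trivial, edge and odd cycle inequalities. Hence every other facet of $\mathrm{STAB}(G)$ has rank at least 2.
- The vector with all entries $1/(k+2)$ lies in $N^k(G)$.
- A clique inequality on $s\ge2$ nodes has rank $s-2$, and every graph on $s\ge 2$ nodes has rank at most $s-2$.

An inequality of rank at most $k$ for a subgraph of $G$ has rank at most $k$ for $G$. The same holds for nonnegative combinations of such inequalities.

Consider an inequality $\pi:a\cdot x\le b$. A stable set $J$ is *tight* if $a(J)=b$. Let $I$ be a stable set, and let $U$ contain no node of $I$ and no neighbor of $I$. The *restriction* of $\pi$ given by $(I,U)$ is the inequality

$$\sum_{v\in U}a_vx_v\le b-a(I)$$

on $G[U]$. The *deletion* $\pi-v$ is the case $I=\emptyset$, $U=V\setminus\{v\}$. The *contraction* $\pi/v$ is the case $I=\{v\}$ with $U$ as large as possible.

Both operators commute with intersection with a face of the cube. So, for $y$ supported on $U$, we have $y\in N^k_\sharp(G[U])$ if and only if $y+\chi^I\in N_\sharp^k(G)$. Together with (2.1), this gives

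$$r_\sharp(\sigma)\le r_\sharp(\pi)\quad\text{for every restriction }\sigma\text{ of }\pi,\tag{2.2}$$

$$r_\sharp(\pi)\le1+\max\{r_\sharp(\pi-v),\,r_\sharp(\pi/v)\}\quad\text{for every node }v.\tag{2.3}$$

In (2.3), validity of the deletion and the contraction implies validity of $\pi$.

The next lemma gives two converses to (2.3). Its proof perturbs the barycenter of a facet, as Au and Tunçel do for $N_+$ in [5, Lemmas 12 and 13].

**Lemma 2.1.** *Let $\pi:a\cdot x\le b$ be a facet of $\mathrm{STAB}(G)$ with $b>0$, and let $k\ge1$.*

1. *If, for every node $v$, one of $\pi-v$ and $\pi/v$ has $N_0$-rank at least $k$, then $r_0(\pi)\ge k+1$.*
2. *If, for every node $v$, the deletion $\pi-v$ is a facet of $\mathrm{STAB}(G-v)$ with $N$-rank at least $k$, then $r(\pi)\ge k+1$.*

**Proof.** The average $x^*$ of the incidence vectors of the tight stable sets lies in the relative interior of the facet. Therefore $x^*$ is an interior point of every convex set that contains $\mathrm{STAB}(G)$ and a point violating $\pi$.

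1. By hypothesis, each $P_v(N_0^{k-1}(G))$ is such a set. By (2.1), $x^*$ is interior to $N_0^k(G)$, so $\pi$ is not valid there.

2. For a small $\varepsilon>0$, consider the symmetric matrix

$$Y=\sum_{J\text{ tight}}(1,\chi^J)(1,\chi^J)^{\mathrm T}-\varepsilon\,\mathbf e_0\mathbf e_0^{\mathrm T}.$$

It satisfies $\operatorname{diag}(Y)=Y\mathbf e_0$ and $Y\mathbf e_v\in\operatorname{cone}(\mathrm{STAB}(G))$. Moreover,

$$Y(\mathbf e_0-\mathbf e_v)=\sum_{J\text{ tight},\ v\notin J}(1,\chi^J)-\varepsilon\,\mathbf e_0.$$

Drop the zero coordinate $v$ and apply the initial observation to the facet $\pi-v$. It shows that the last sum is interior to $\operatorname{cone}(N^{k-1}(G-v))$. Thus, for small $\varepsilon$, all the vectors $Y(\mathbf e_0-\mathbf e_v)$ lie in $\operatorname{cone}(N^{k-1}(G))$. After normalization, $Y\mathbf e_0$ gives a point $\lambda x^*\in N^k(G)$ with $\lambda>1$. This point violates $\pi$. □

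## 3. Odd subdivision of an edge

The *odd subdivision* of $[v_1,v_2]$ replaces this edge by a path $v_1,p,q,v_2$ through two new nodes. Let $\pi:a\cdot x\le b$, with $a\ge\mathbf 0$, be a facet of $\mathrm{STAB}(G)$ other than the inequality of this edge. The *strength* of the edge is

$$b'=\max\{a\cdot x-b:x\in\mathrm{STAB}(G-[v_1,v_2])\}.$$

If $b'>0$, then by [14, Proposition 2],

$$\bar\pi:\ a\cdot x+b'(x_p+x_q)\le b+b'\tag{3.1}$$

is a facet of $\mathrm{STAB}(G')$. Every $x\in N_\sharp^k(G)$ extends to a point of $N^k_\sharp(G')$ by $x_p=1-x_{v_1}$ and $x_q=x_{v_1}$ (see [11] and [1, (3.6)]). Hence

$$r_\sharp(\pi)\le r_\sharp(\bar\pi).\tag{3.2}$$

To make the gap in (3.2) large, we place an arbitrary graph inside a facet of small rank. The strength of one edge will be the stability number of that graph.

Let $m\ge2$ and $d\ge1$. Let $H$ be a graph whose node set $Z$ is partitioned into cliques $Z_1,\dots,Z_m$ of size $d$. For $d=1$, this is any graph on $m$ nodes. Write $\alpha$ for its stability number and $\sigma_H$ for the inequality $x(Z)\le\alpha$ on $H$.

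The graph $G(H)$ is obtained from $H$ by adding the nodes

$$S=\{s_1,\dots,s_m\},\qquad T=\{t_1,\dots,t_m\},\qquad y_0,\dots,y_m,\qquad w_1,w_2,u_1,u_2,$$

and the following edges:

- the path $w_1,w_2,u_1,u_2$;
- the paths $w_1,s_i,z,t_i,w_2$, for all $i$ and all $z\in Z_i$;
- the odd cycle $D$ through $y_0,t_1,y_1,\dots,t_m,y_m$, in this order;
- all edges from $u_1$ to $Z$, and all edges from $u_2$ to $\{y_0,\dots,y_m\}$.

It has $n=(d+3)m+5$ nodes. Consider the full-support inequality

$$\pi:\ m(x_{w_1}+x_{w_2}+x_{u_1}+x_{u_2})+x(S)+x(Z)+x(D)\le3m.\tag{3.3}$$

**Lemma 3.1.** *The inequality (3.3) is a facet of $\mathrm{STAB}(G(H))$ of rank at most $d+1$. For $d=1$, its rank is exactly 2.*

**Proof.** Each inequality

$$x_{w_1}+x_{s_i}+x(Z_i)+x_{t_i}+x_{w_2}\le2\tag{3.4}$$

has rank at most $d$. For $d=1$ it is an odd cycle inequality. For larger $d$, use induction and (2.3) at a node of $Z_i$, whose contraction is an edge inequality.

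The deletion $\pi-u_1$ is the sum of the $m$ inequalities (3.4) and

$$m\,x_{u_2}+x_{y_0}+\dots+x_{y_m}\le m.\tag{3.5}$$

In turn, (3.5) is the sum of the inequalities of the triangle $\{u_2,y_0,y_m\}$ and of the edges $[u_2,y_j]$, $1\le j<m$. The contraction $\pi/u_1$ is the sum of the inequalities of $D$ and of the edges $[w_1,s_i]$. By (2.3), $\pi$ is valid and has rank at most $d+1$.

Suppose that an equation $c\cdot x=\beta$ holds on all tight stable sets. The sets $\{u_1\}\cup S\cup J$, with $J$ a maximum stable set of the odd cycle $D$, are tight. So $c$ has a constant value $\lambda$ on $D$.

The set $\{u_2,w_1\}\cup T$ is tight, and it remains tight when one node $t_i$ is replaced by any $z\in Z_i$. So $c=\lambda$ on $Z$. The same exchange in $\{u_2,w_2\}\cup S$ gives $c=\lambda$ on $S$.

Comparing these two sets with the tight set $\{u_2\}\cup S\cup T$ gives $c_{w_1}=c_{w_2}=m\lambda$. Comparing the second with the tight set $\{y_1,\dots,y_m,w_2\}\cup S$ gives $c_{u_2}=m\lambda$. It follows that $\beta=3m\lambda$ and $c_{u_1}=m\lambda$. Thus $\pi$ is a facet.

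Its nonzero coefficients are not all equal, so its rank is at least 2. □

**Theorem 3.2.** *The edge $[w_1,w_2]$ of $G(H)$ has strength $\alpha$ for the facet (3.3). The facet $\bar\pi$ generated by its odd subdivision satisfies*

$$r_\sharp(\bar\pi)\ge r_\sharp(\sigma_H).$$

*If $d=1$, then also $r_\sharp(\bar\pi)\le3+\max\{1,r_\sharp(\sigma_H)\}$.*

**Proof.** A stable set of $G(H)-[w_1,w_2]$ containing $w_1$ and $w_2$ avoids $S$, $T$ and $u_1$. By (3.5), its weight is at most $2m+m+\alpha$. This value is attained by $\{w_1,w_2,u_2\}$ together with a maximum stable set of $H$. So the strength is $\alpha$.

The restriction of $\bar\pi$ given by $I=\{w_1,w_2,u_2\}$ and $U=Z$ is $\sigma_H$. The lower bound follows from (2.2).

Now let $d=1$, with $p$ adjacent to $w_1$. The inequalities $\bar\pi/p=\pi-w_1$ and $(\bar\pi-p)/q=\pi-w_2$ have rank at most 2. Put $\tau=(\bar\pi-p)-q$. Its contraction $\tau/u_1$ is implied by $\pi/u_1$, which has rank at most 1. Its deletion $\tau-u_1$ is the sum of $\sigma_H$, (3.5), and the inequalities of all the edges $[w_1,s_i]$ and $[w_2,t_i]$. Three applications of (2.3) give the upper bound. □

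**Corollary 3.3.** *For every $m\ge2$, there are graphs on $n$ nodes with a full-support facet $\pi$ and an edge of positive strength such that the facet (3.1) satisfies, respectively:*

1. *$n=4m+5$, $\ r_\sharp(\pi)=2$ and $r_\sharp(\bar\pi)\ge(n-13)/4$;*
2. *$n=m^2+3m+5$, $\ r_\sharp(\pi)\le\sqrt n$ and $r_\sharp(\bar\pi)\ge n-3\sqrt n-4$.*

**Proof.** Take $H=K_{dm}$, so that $r_\sharp(\sigma_H)=dm-2$. Use $d=1$ for the first statement. For the second, use $d=m$ and $m+1\le\sqrt n$. □

Since $G'$ has $n+2$ nodes, we always have $r_\sharp(\bar\pi)\le n$. So the increase in the second statement is asymptotically optimal. The starting rank in the first is optimal too: a facet of rank 1 comes from a chordless odd cycle, and (3.1) turns it into another odd cycle inequality.

**Remark 3.4.** The case $d=1$ has two further consequences.

- In [1, (3.8)], the coefficient $b'$ is computed from $N^k_\sharp(G')$, and it equals the strength when $k$ is large. The proof of the equality of ranks in [1, Corollary 3.6] takes $k=r_\sharp(\pi)$. Corollary 3.3 shows that the equality does not extend to all larger $k$. Indeed, let $H=K_m$ and assign 1 to $w_1,w_2,u_2$, the value $1/(k+2)$ to $Z$, and 0 elsewhere. This point lies in $N_\sharp^k(G')$. So validity of (3.1) at level $k$ requires $b'\ge m/(k+2)$, although the strength is 1.
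- Every graph on $m\ge2$ nodes is an induced subgraph of a graph on $4m+5$ nodes that has a full-support facet of rank 2. In particular, the gap observed in [1] between the rank of a graph and that of a full-support facet can be linear.

## 4. Stretching of a node

To *stretch* a node $v$, partition its neighbors into nonempty sets $V_1$ and $V_2$, and remove the edges at $v$. Then add a node $v'$ adjacent to $V_1\cup\{v\}$ and a node $v''$ adjacent to $V_2\cup\{v\}$. The inequality associated with $\pi:a\cdot x\le b$ in [14] and [1] is

$$\bar\pi:\ a\cdot x+a_v(x_{v'}+x_{v''})\le b+a_v.\tag{4.1}$$

Theorem 4.2 of [1] assumes that $\bar\pi$ is valid at the same level as $\pi$. We observe that validity always holds one level later.

**Proposition 4.1.** *If $a\ge\mathbf0$ and $\pi$ is valid for $\mathrm{STAB}(G)$, then (4.1) satisfies*

$$r_\sharp(\pi)\le r_\sharp(\bar\pi)\le r_\sharp(\pi)+1.$$

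**Proof.** Given $x\in N^k_\sharp(G)$, assign the values $1-x_v,x_v,x_v$ to $v,v',v''$. The resulting point lies in $N^k_\sharp(G')$ (see [11] and [1, (4.3)]), and it violates $\bar\pi$ whenever $x$ violates $\pi$. This proves the first inequality.

The deletion $\bar\pi-v'$ is the sum of $\pi-v$ and $a_v$ times the inequality of the edge $[v,v'']$. The contraction $\bar\pi/v'$ is the restriction of $\pi$ to $G-V_1$, with $v''$ in place of $v$. Now apply (2.2) and (2.3). □

## 5. Subdivision of a star

The *subdivision of the star* at $v$ inserts a new node $q_e$ in every edge $e$ incident with $v$. Suppose that these edges have positive strengths $c_e$ for a facet $\pi:a\cdot x\le b$, and put $\delta=\sum_ec_e-a_v$. The inequality of Lipták and Lovász [10] is

$$\bar\pi:\ \sum_{u\in V\setminus\{v\}}a_ux_u+\delta\,x_v+\sum_ec_ex_{q_e}\le b+\delta.\tag{5.1}$$

Whenever it is valid for $\mathrm{STAB}(G')$, it is a facet (see [1, Theorem 5.3 and Remark 5.4] or [4, Proposition 15]). The graphs of Section 3 serve for this operation as well.

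**Theorem 5.1.** *Let $G'$ be obtained from $G(H)$ by subdividing the star at $w_1$, and let $\pi$ be (3.3). Then (5.1) is a facet of $\mathrm{STAB}(G')$ with $r_\sharp(\bar\pi)\ge r_\sharp(\sigma_H)$. Consequently, both statements of Corollary 3.3 also hold for the subdivision of a star.*

**Proof.** The edge $[w_1,w_2]$ has strength $\alpha$. Each edge $[w_1,s_i]$ has strength at most $a_{s_i}=1$, and the set $\{u_2,w_1,s_i\}\cup T$ shows that equality holds. Hence $\delta=\alpha$. Write $q_0$ for the node inserted in $[w_1,w_2]$ and $q_i$ for the one inserted in $[w_1,s_i]$.

To check validity, let $J$ be a stable set of $G'$. If $w_1\in J$, then $J$ contains no new node, and its weight in (5.1) is at most $3m+\alpha$.

If $w_1\notin J$, let $J^*$ be obtained from $J$ by removing $S\cup\{q_0,\dots,q_m\}$ and adding $w_1$. The set $J$ contains at most $m=a_{w_1}$ nodes of $S\cup\{q_1,\dots,q_m\}$. If $q_0\in J$, then $J^*$ is stable in $G(H)$, and the weight of $J$ is at most $a(J^*)+\alpha\le3m+\alpha$. If $q_0\notin J$, then $J^*$ is stable in $G(H)-[w_1,w_2]$, and the weight of $J$ is at most $a(J^*)\le3m+\alpha$.

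Thus $\bar\pi$ is valid, and hence a facet. Its restriction given by $I=\{q_1,\dots,q_m,w_2,u_2\}$ and $U=Z$ is $\sigma_H$. □

## 6. Clique subdivision of an edge

Let $K=Q\cup\{v_1,v_2\}$ be a clique, with $v_1,v_2\notin Q$. The *clique subdivision* of $[v_1,v_2]$ in $K$ replaces this edge by a path $v_1,p,q,v_2$ and joins $p$ and $q$ to all of $Q$.

Let $\pi:a\cdot x\le b$ be a facet with positive coefficients, different from $x(K)\le1$, for which the edge has strength $b'>0$. By [1, Proposition 6.2],

$$\bar\pi:\ a\cdot x+b'\bigl(x(Q)+x_p+x_q\bigr)\le b+b'\tag{6.1}$$

is a facet of $\mathrm{STAB}(G')$. Moreover, $r_\sharp(G')\ge r_\sharp(G)$ by [1, Theorem 6.5].

The case $Q=\emptyset$ is the odd subdivision, so the rank of a facet can increase linearly. We now show that it can also fall from linear to constant. Thus the monotonicity theorem of [1] has no analogue for individual facets.

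Our examples are based on the odd set inequalities of Edmonds [9]. These are a familiar source of lift-and-project lower bounds; see Stephen and Tunçel [13].

Fix a connected cubic graph $\Gamma$. For its nodes $\gamma$, take pairwise disjoint two-element sets $A_\gamma$ and $B_\gamma$, and choose $o_\gamma\in B_\gamma$. Given a connected set $C$ of nodes of $\Gamma$ and $\rho\in C$, let $F(C,\rho)$ have vertex set $A\cup B$, where

$$A=\bigcup_{\gamma\in C}A_\gamma,\qquad B=\Bigl(\bigcup_{\gamma\in C}B_\gamma\Bigr)\setminus\{o_\rho\}.$$

The two vertices of each $A_\gamma$ are joined by an *inner edge*. In addition, each vertex of $A_\gamma$ is joined to each vertex of $B\cap B_{\gamma'}$ whenever $\gamma$ and $\gamma'$ are equal or adjacent.

Let $L(C,\rho)$ be the line graph of $F(C,\rho)$, with the inner edges made pairwise adjacent. Its stable sets are the matchings with at most one inner edge. Since $F(C,\rho)$ has $4|C|-1$ vertices, they satisfy

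$$\mu(C,\rho):\ \sum_fx_f\le2|C|-1,$$

where $f$ runs over the edges of $F(C,\rho)$.

**Lemma 6.1.** *Let $|C|\ge2$, and let $F'$ be obtained from $F(C,\rho)$ by deleting at most one edge.*

1. *For all distinct $u,u'\in A$ and all $w\in B$, the graph $F'-\{u,u',w\}$ has a perfect matching without inner edges.*
2. *The restriction of $\mu(C,\rho)$ to the edges of $F'$ is a facet for the corresponding induced subgraph of $L(C,\rho)$.*

**Proof.** 1. By Hall's theorem, it suffices to show that every nonempty $X\subsetneq B$ has at least $|X|+2$ neighbors in $F'$. Let $W=\{\gamma:X\cap B_\gamma\ne\emptyset\}$.

If $W=C$, every vertex of $A$ has at least two neighbors in $X$ before the deletion. So $X$ still has $|A|=|B|+1\ge|X|+2$ neighbors.

If $W\ne C$, then $X$ has at least $2|W|+2$ neighbors before the deletion, because $C$ is connected. At most one is lost, which settles the case $|X|<2|W|$. If $|X|=2|W|$, each neighbor is adjacent to at least two vertices of $X$, and none is lost.

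2. Suppose that $c\cdot x=\beta$ holds on all tight stable sets. Let $u,u'$ be two neighbors of $w\in B$, and let $M$ be the matching from the first part. Both $M\cup\{[u,w]\}$ and $M\cup\{[u',w]\}$ are tight. Hence $c$ has a constant value $\lambda_w$ on the edges at $w$, and $\beta=\sum_{w\in B}\lambda_w$.

Now let $f=[u,u']$ be an inner edge of $F'$, and let $w\in B$ be arbitrary. For the corresponding matching $M$, the set $M\cup\{f\}$ is tight, which gives $c_f=\lambda_w$. Since $F'$ has at least one inner edge, $c$ is constant. □

The *tree-depth* $\operatorname{td}(C)$ of a connected set is 1 if $|C|=1$. Otherwise it is $1+\min_{\gamma\in C}\max_{C'}\operatorname{td}(C')$, where $C'$ runs over the components of $\Gamma[C]-\gamma$.

**Lemma 6.2.** *For all $C$ and $\rho$, we have $r(\mu(C,\rho))\ge\operatorname{td}(C)$.*

**Proof.** We use induction on $|C|$. For $|C|=1$, the inequality is that of a triangle and has rank 1.

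Let $|C|\ge2$. By Lemma 6.1, $\mu(C,\rho)$ and all its deletions are facets. By Lemma 2.1(2), it suffices to prove $r(\mu(C,\rho)-f)\ge\operatorname{td}(C)-1$ for every edge $f$.

The edge $f$ has an end in some $A_\gamma$. Choose a component $C'$ of $\Gamma[C]-\gamma$ with $\operatorname{td}(C')\ge\operatorname{td}(C)-1$. Let $\rho=\gamma_0,\dots,\gamma_j=\rho'$ be a shortest path in $\Gamma[C]$ from $\rho$ to $C'$, possibly with $j=0$. Then $F(C',\rho')$ is a subgraph of $F(C,\rho)$ that does not contain $f$.

The remaining vertices can be partitioned into copies of $K_{2,2}$. For $i<j$, pair $A_{\gamma_i}$ with $(B_{\gamma_i}\setminus\{o_{\gamma_i}\})\cup\{o_{\gamma_{i+1}}\}$. For every other $\eta\in C\setminus C'$, pair $A_\eta$ with $B_\eta$.

Each copy has a perfect matching avoiding $f$. The union $I$ of these matchings has $2|C|-2|C'|$ edges, none of them inner. Together with the edge set $U$ of $F(C',\rho')$, it exhibits $\mu(C',\rho')$ as a restriction of $\mu(C,\rho)-f$. The claim follows from (2.2) and the inductive hypothesis. □

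**Theorem 6.3.** *There is a constant $\kappa>0$ with the following property. For infinitely many $n$, some graph on $n$ nodes has a full-support facet $\pi$ and a clique subdivision whose facet (6.1) satisfies*

$$r_\sharp(\pi)\ge\kappa n\qquad\text{and}\qquad r_\sharp(\bar\pi)\le10.$$

**Proof.** For some $h>0$, there are arbitrarily large cubic graphs $\Gamma$ in which at least $h|W|$ edges leave each set $W$ containing at most half of the nodes [7]. Take one, with node set $C$, and put $\nu=|C|$.

We first bound its tree-depth. As long as some component has more than $\nu/2$ nodes, delete from it a node attaining the minimum in the definition of tree-depth. The deleted set $X$ has at most $\operatorname{td}(C)$ nodes. Counting the edges that leave the remaining components gives $3|X|\ge h(\nu-|X|)$. Hence $\operatorname{td}(C)\ge h\nu/(3+h)$.

In $F(C,\rho)$, choose $w\in B$ and two of its neighbors $u,u'$. Add an edge $v_1$ parallel to $[u,w]$ and an edge $v_2$ parallel to $[u',w]$. Let $Q$ be the set of inner edges. Let $G$ be the line graph of this multigraph, with $K=Q\cup\{v_1,v_2\}$ made into a clique. It has $n\le17\nu$ nodes. Consider the valid inequality

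$$\pi:\ x(V(G))\le2\nu-1.$$

Deleting $v_1$ and $v_2$ gives the facet $\mu(C,\rho)$. Let $M$ be the matching of Lemma 6.1(1) for $u,u',w$. The stable sets $M\cup\{v_1\}$ and $M\cup\{v_2\}$ are tight, so $\pi$ is a facet. By Lemma 6.2,

$$r_0(\pi)\ge r(\pi)\ge\frac{h}{17(3+h)}\,n.$$

The set $M\cup\{v_1,v_2\}$ shows that $[v_1,v_2]$ has strength 1. Its clique subdivision in $K$ therefore gives the facet

$$\bar\pi:\ x(V(G))+x(Q)+x_p+x_q\le2\nu.$$

In each of $\bar\pi/p$ and $(\bar\pi-p)/q$, the inner edges and one of $v_1,v_2$ have disappeared. Each of these inequalities is the sum of the $2\nu-1$ clique inequalities given by the stars at the vertices of $B$.

The inequality $(\bar\pi-p)-q$ is the sum of the $2\nu$ clique inequalities given by the stars at the vertices of $A$. Indeed, each inner edge lies in two of these stars, every other edge lies in one, and none contains both $v_1$ and $v_2$.

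All these cliques have at most 10 nodes, so their inequalities have rank at most 8. Two applications of (2.3) give $r_\sharp(\bar\pi)\le10$. □

## 7. An unbounded gap between the two ranks

To *replicate* a node is to add a new node adjacent to it and to all its neighbors. In this section we alternate replications with odd subdivisions.

Let $G_0$ be the triangle on $v_{-1},q_0,v_0$. To obtain $G_t$ from $G_{t-1}$, replace the edge $[v_{t-2},v_{t-1}]$ by a path $v_{t-2},p_t,q_t,v_{t-1}$. Then replicate $q_t$, and call the copy $v_t$. Thus $G_t$ has $3t+3$ nodes and the following edges:

- $[v_{-1},q_0]$, $[q_0,v_0]$ and $[v_{t-1},v_t]$;
- for $1\le i\le t$, the triangle on $\Delta_i=\{p_i,q_i,v_i\}$ and the edges $[p_i,v_{i-2}]$ and $[q_i,v_{i-1}]$.

The graph contains no $K_4$. It is planar, since only nodes of degree 2 are replicated.

Logarithmic lower bounds on the $N_0$-rank of chain-like graphs go back to Lipták and Tunçel [11]. To the best of our recollection, their examples include a family built with these two operations and a bound of the form given below. We therefore claim no novelty for the next lemma. The new ingredient is Lemma 7.2.

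**Lemma 7.1.** *The inequality $\pi_t:x(V(G_t))\le t+1$ is a facet of $\mathrm{STAB}(G_t)$. For $t\ge1$, we have $r(\pi_t)\ge2$ and*

$$r_0(\pi_t)\ge2+\left\lfloor\log_2\frac{t+2}{3}\right\rfloor.$$

**Proof.** The triangle inequality $\pi_0$ is a facet. Suppose that $\pi_t$ is a facet. The set $\{v_{-1},\dots,v_t\}$ shows that $[v_{t-1},v_t]$ has strength 1. So (3.1) gives a facet $\bar\pi_t$ with unit coefficients and right-hand side $t+2$.

Replicating $q_{t+1}$ preserves validity. Exchanging $q_{t+1}$ for its copy in a tight set supplies one more affinely independent tight set. Hence $\pi_{t+1}$ is a facet. For $t\ge1$, $\pi_t$ is not a trivial, edge or odd cycle inequality, so its rank is at least 2.

We claim that

$$r_0(\pi_t)\ge r_0(\pi_s)+1\qquad\text{if }s\ge1\text{ and }t\ge2s+2.\tag{7.1}$$

Put $j=t-s$, and consider the restrictions of $\pi_t$ given by

$$I_1=\{q_{s+2},\dots,q_t\},\qquad U_1=V(G_s)\cup\{p_{s+1},q_{s+1}\},$$

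$$I_2=\{v_{-1},\dots,v_{j-2}\},\qquad U_2=\{v_{j-1},q_j,v_j\}\cup\Delta_{j+1}\cup\dots\cup\Delta_t.$$

The first is $\bar\pi_s$. The second is $\pi_s$ with its indices shifted by $j$. By (3.2), both have $N_0$-rank at least $r_0(\pi_s)$.

Since $j\ge s+2$, the sets $U_1$ and $U_2$ are disjoint. So every node $v$ lies outside some $U_i$. The corresponding inequality is a restriction of $\pi_t/v$ if $v\in I_i$, and of $\pi_t-v$ otherwise. Lemma 2.1(1) now gives (7.1).

By induction on $k\ge2$, we obtain $r_0(\pi_t)\ge k$ whenever $t+2\ge3\cdot2^{k-2}$. □

For the upper bound we glue local distributions along a path decomposition. This is the usual approach to Sherali–Adams relaxations on graphs of bounded tree-width (cf. [6]). Here a single symmetric matrix provides all the consistency that is needed.

**Lemma 7.2.** *For $t\ge1$, we have $N(\mathrm{QSTAB}(G_t))=\mathrm{STAB}(G_t)$.*

**Proof.** Let $W_0=\{v_{-1},q_0,v_0\}$, and let $W_i=\{v_{i-2},v_{i-1}\}\cup\Delta_i$ for $1\le i\le t$. Every edge lies within some $W_i$, and

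$$W_{i+1}\cap(W_0\cup\dots\cup W_i)=\{v_{i-1},v_i\}\subset W_i\qquad(0\le i<t).\tag{7.2}$$

Each $G_t[W_i]$ is chordal, and hence perfect. So its clique relaxation equals its stable set polytope [8].

Let $x\in N(\mathrm{QSTAB}(G_t))$, with symmetric matrix $Y$. Restrict the vectors $Y\mathbf e_{v_{i-1}}$ and $Y(\mathbf e_0-\mathbf e_{v_{i-1}})$ to the coordinates $\{0\}\cup W_i$. Both restrictions lie in $\operatorname{cone}(\mathrm{STAB}(G_t[W_i]))$.

The first is a nonnegative combination of stable sets containing $v_{i-1}$, and the second of stable sets avoiding it. Adding the two combinations gives a random stable set $X_i\subset W_i$ with

$$\Pr(v\in X_i)=x_v,\qquad\Pr(v,v_{i-1}\in X_i)=Y_{v,v_{i-1}}\qquad(v\in W_i).$$

The probability of containing both $v_{i-1}$ and $v_i$ is $Y_{v_i,v_{i-1}}$ for $X_i$, and $Y_{v_{i-1},v_i}$ for $X_{i+1}$. These are equal because $Y$ is symmetric. The single-node probabilities also agree. Hence $X_i$ and $X_{i+1}$ induce the same distribution on $\{v_{i-1},v_i\}$.

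Sample $X_0$, and then sample each $X_{i+1}$ conditioned on agreeing with $X_i$ on this pair. By (7.2), the union $X$ satisfies $X\cap W_i=X_i$ for all $i$, and each $X_i$ keeps its distribution. Thus $X$ is stable in $G_t$, and $x$ is the expectation of $\chi^X$. □

**Theorem 7.3.** *For $t\ge1$, the planar graph $G_t$ on $3t+3$ nodes satisfies*

$$r(G_t)=2\qquad\text{and}\qquad r_0(G_t)\ge2+\left\lfloor\log_2\frac{t+2}3\right\rfloor.$$

*Starting from $\mathrm{QSTAB}(G_t)$, the operator $N$ reaches $\mathrm{STAB}(G_t)$ in one step, whereas $N_0$ needs at least $r_0(G_t)-1$ steps.*

**Proof.** Since $G_t$ contains no $K_4$, we have $N^1_\sharp(G_t)\subset\mathrm{QSTAB}(G_t)$. Hence $N_\sharp^{k+1}(G_t)\subset N_\sharp^k(\mathrm{QSTAB}(G_t))$ for all $k$. All the statements now follow from Lemmas 7.1 and 7.2. □

The two ranks already differ for $G_4$, which has 15 nodes. The theorem also determines every possible relation between them.

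**Corollary 7.4.** *A pair of integers $(k,\ell)$ equals $(r(G),r_0(G))$ for some graph $G$ if and only if $k=\ell\in\{0,1\}$ or $2\le k\le\ell$.*

**Proof.** The condition is necessary because $r\le r_0$ and the two relaxations agree at levels 0 and 1. An edge and a triangle give the first two pairs.

Let $2\le k\le\ell$. By (2.2) and (2.3), deleting a node lowers the $N_0$-rank of a graph by at most one. So a large $G_t$ has an induced subgraph with $N_0$-rank exactly $\ell$, and its $N$-rank is at most 2. The rank of a disjoint union is the largest rank of its parts. Adding a disjoint $K_{k+2}$ therefore gives the pair $(k,\ell)$. □

**Remark 7.5.** For facets, one operation is enough to separate the ranks. Apply Theorem 3.2 with $d=1$ and $H=G_t$, so that $\sigma_H=\pi_t$. A single odd subdivision then turns a facet with $r(\pi)=r_0(\pi)=2$ into a facet with $r(\bar\pi)\le5$ and $r_0(\bar\pi)\ge r_0(\pi_t)$, which tends to infinity with $t$.
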